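# Local Kemenization Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

*Local Kemenization*, due to Dwork, Kumar, Naor and Sivakumar, repairs an initial aggregation $\mu$ of $k$ partial lists on $n$ alternatives. The result is locally Kemeny optimal, and it is *consistent* with $\mu$: a pair is reversed only when a majority asks for it. Their theorem does not say how much the repair gains. With three lists, it may gain only a $2/(n-1)$ fraction of what consistency allows.

We strengthen the theorem with a guarantee of optimal order. Let $N$ be the number of pairs that some consistent ordering reverses. In deterministic polynomial time we find a consistent, locally Kemeny optimal ordering whose total Kendall distance to the lists is smaller than that of $\mu$ by

$$\Omega(N/\log n).$$

For fixed $k$, this is within a factor $O(\log n)$ of the best consistent improvement. No better bound in terms of $N$ and $n$ holds, even for a constant number of full lists. Our ordering need not be locally optimal on every prefix of $\mu$, a property that singles out the original procedure.

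We also compute the original local Kemenization in $n(\log n)^{O(1)}$ time for fixed $k$, improving on the quadratic algorithm. For unrestricted $k$, the Orthogonal Vectors conjecture rules out time $n^{2-\gamma}k^{O(1)}$ for every $\gamma>0$.

## 1 Introduction

Suppose that several search engines have ranked the pages for a query, and that their lists have been merged into one ordering $\mu$ by a trusted method such as Borda's. We would like to correct $\mu$ where the engines object to it and to leave it alone elsewhere. Dwork, Kumar, Naor and Sivakumar [6] made this task precise, and showed that it can always be done in a way that sends Condorcet losers, their model of spam, to the bottom. We ask how much can be corrected, and how quickly.

**Margins, SK.** Let $\tau_1,\dots,\tau_k$ be partial lists on $n$ alternatives. An *ordering* is a full list. The *margin* $m(x,y)$ is the number of lists that rank $x$ above $y$ minus the number that rank $y$ above $x$. The distance $K(\pi,\tau)$ counts the pairs that occur in both lists and are ranked oppositely by them. We write $SK(\pi)=\sum_i K(\pi,\tau_i)$.

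**Local optimality, consistency.** An ordering is *locally Kemeny optimal* if no swap of two adjacent alternatives lowers $SK$. Such an ordering satisfies the *extended Condorcet criterion* [6, Lemma 2]: whenever the alternatives split into $T$ and $U$ with $m(x,y)>0$ for all $x\in T$ and $y\in U$, it ranks $T$ above $U$. An ordering $\pi$ is *consistent* with $\mu$ if $m(y,x)>0$ whenever $\mu$ ranks $x$ above $y$ and $\pi$ ranks $y$ above $x$. Consistency implies $SK(\pi)\le SK(\mu)$.

The main theorem of [6], its Theorem 7, says that exactly one ordering is consistent with $\mu$ and has a locally Kemeny optimal projection on every prefix of $\mu$. This ordering is the *local Kemenization* of $\mu$. It is built in $O(kn^2)$ time by taking the alternatives in the order of $\mu$. Each new $x$ is inserted just below the lowest $y$ with $m(x,y)\le 0$, or at the top if there is no such $y$.

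Call $SK(\mu)-SK(\pi)$ the *gain* of $\pi$. The theorem promises only that the gain is nonnegative. As Example 1 will show, a single badly placed page can make the procedure miss nearly all of the available gain.

Later work on Kemeny aggregation addresses different questions. Exact minimization of $SK$ is NP-hard already for three full lists [12, 14]. For full lists, Kenyon-Mathieu and Schudy [11] gave an approximation scheme, but its output need not be consistent with $\mu$. Van Zuylen and Williamson [17] and Phung and Hamel [15] approximate the total cost within constant factors under precedence constraints. Such a bound gives no control of the gain, since $\mu$ itself may be within the constant factor.

The closest work is in order theory, because the consistent orderings are the linear extensions of a partial order. Suppose this order has $N$ incomparable pairs and width $w$. The classical inequality between dimension and width gives a linear extension that reverses $N/w$ pairs of $\mu$. Brightwell and Keller [3] constructed orders in which any two linear extensions differ on only an $O(1/\log n)$ fraction of the incomparable pairs. We know of no earlier matching lower bound. Appendix B describes this background and the ideas we borrow from it.

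**Summary of Results and Outline of the Paper.** The main result is Theorem 7 in Section 2. For arbitrary partial lists it produces a consistent, locally Kemeny optimal ordering that is at least as good as the local Kemenization and has gain $\Omega(N/\log 2w)$. This is within a factor $O(k\log 2w)$ of the best consistent gain. The hidden constant in the gain is very small, so the improvement is asymptotic. Section 3 shows that the logarithm is necessary for a fixed number of full lists.

Section 4 returns to the original local Kemenization. It gives a near-linear algorithm for fixed $k$ and a conditional quadratic lower bound for unrestricted $k$. Appendix A shows that, under standard hypotheses, the best gain is hard to approximate when the number of partial lists is unrestricted.

## 2 Correctable Pairs and Guaranteed Gain

We first identify the pairs that a consistent repair is able to change.

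**Definition 1 (Correctable)** *A pair of alternatives is* correctable *if some ordering consistent with $\mu$ ranks it oppositely to $\mu$. We write $N$ for the number of correctable pairs, and $w$ for the largest size of a set in which every pair is correctable.*

**Example 1:** Let $C=(c_1,\dots,c_h)$ and $X=(x_1,\dots,x_h)$, and let $z$ be one more alternative. Take the lists $zXC$, $XCz$ and $CzX$, and let $\mu=zCX$. With margin 1, $C$ beats $z$, $z$ beats $X$, and $X$ beats $C$. Local Kemenization lifts $C$ above $z$, after which $z$ blocks all of $X$. It outputs $CzX$, with gain $h$. The ordering $zXC$ is also consistent and locally optimal, and has gain $h^2$. Here $n=2h+1$, $N=h^2+h$ and $w=2$.

Since the local Kemenization is unique, any procedure that does better on this example must give up local optimality on some prefix of $\mu$. We retain consistency and local optimality of the whole ordering.

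**Convention.** We number the alternatives so that $\mu=(1,2,\dots,n)$. An *inversion* of an ordering is a pair $x<y$ with $y$ ranked above $x$, and $\operatorname{inv}(\sigma)$ is the number of inversions of $\sigma$. An *interval* is a nonempty set of consecutive alternatives. Logarithms are to base 2, and $\Lambda=\lceil\log 2w\rceil$.

Let $\prec$ be the transitive closure of the set of pairs $(x,y)$ with $x<y$ and $m(y,x)\le0$. This is a partial order, and $x\prec y$ implies $x<y$. A *linear extension* ranks $x$ above $y$ whenever $x\prec y$. We use three elementary facts.

1. A linear extension of a subset $Q$ can be completed to one of any larger set. Indeed, its union with $\prec$ is acyclic, because by transitivity a cycle would shorten to a cycle of the ordering of $Q$. Completion keeps all existing inversions.
2. Linear extensions of disjoint intervals can be substituted into $\mu$ simultaneously. The result is a linear extension, and the inversion counts add.
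3. Reversing both $\prec$ and the numbering preserves incomparability and intervals. Reversing the output ordering as well preserves its inversions. We call this *duality*.

**Lemma 2** *The orderings consistent with $\mu$ are the linear extensions of $\prec$, and the correctable pairs are the incomparable pairs. The gain of a consistent ordering $\sigma$ lies between $\operatorname{inv}(\sigma)$ and $k\cdot\operatorname{inv}(\sigma)\le kN$.*

**Proof:** An ordering is consistent exactly when it respects the pairs that generate $\prec$, and hence all of $\prec$. A comparable pair is therefore never reversed. An incomparable pair can be reversed, by Fact 1. Finally, the gain is the sum of $m(y,x)$ over the inversions $x<y$, and each term lies between 1 and $k$. $\square$

In particular, $w$ is the size of a largest antichain. Our task is now to find a linear extension with many inversions. The next three lemmas use only the partial order, and their constructions take deterministic polynomial time. The first treats sets in which every element has few predecessors.

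**Lemma 3** *Let $Q$ be a set of $q\ge1$ alternatives and let $t=q/(8\Lambda)$. Suppose that for each $z\in Q$, at most $t$ elements $x\in Q$ satisfy $x\preceq z$. Then $Q$ has a linear extension with at least $q^2/(256\Lambda)$ inversions.*

**Proof:** For $x\in Q$ let $U(x)=\{z\in Q: x\preceq z\}$. If $x\prec y$ then $U(x)\supsetneq U(y)$, so the elements with a given value of $|U(x)|$ form an antichain. Hence at most $q/2$ elements have $|U(x)|\le q/(2w)$.

Divide the other $q'\ge q/2$ elements into $\Lambda$ classes, where class $j$ consists of those with
$$q/2^j<|U(x)|\le q/2^{j-1}.$$
Listing the classes by increasing $j$, with any linear extension inside each class, respects $\prec$.

Fix a nonempty class $C$, with $s<|U(x)|\le2s$ for all $x\in C$. Choose $S\subseteq Q$ by including each element independently with probability $p=1/(8s)\le 1/4$. Say that $x$ is *hit* if $U(x)$ meets $S$. Rank the hit elements of $C$ above the others, using the order of $\mu$ within each group. This respects $\prec$, because a predecessor of a hit element is hit.

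A pair $x<y$ in $C$ is inverted whenever $S\cap(U(x)\cup U(y))$ consists of a single element of $U(y)\setminus U(x)$. Since $|U(x)\cup U(y)|\le4s$, this has probability at least
$$|U(y)\setminus U(x)|\cdot p(1-4sp)\ \ge\ \frac1{16}\Big(1-\frac{|U(x)\cap U(y)|}{s}\Big).$$
For $z\in Q$, let $t_z\le t$ be the number of $x\in C$ with $x\preceq z$. Then $\sum_z t_z\le2s|C|$, so
$$\sum_{x<y\text{ in }C}|U(x)\cap U(y)|=\sum_{z}\binom{t_z}{2}\le(t-1)s|C|.$$
The expected number of inversions inside $C$ is thus at least $\frac1{16}\big(|C|^2/2-t|C|\big)$. Summing over the classes and applying Cauchy–Schwarz gives at least
$$\frac{q'}{16}\Big(\frac{q'}{2\Lambda}-t\Big)\ge\frac q{32}\cdot\frac q{8\Lambda}=\frac{q^2}{256\Lambda}.$$

To remove the randomness, fix the elements of $S$ one at a time by the method of conditional expectations. The probability that $y$ is hit and $x$ is not equals $\Pr[x\text{ is not hit}]-\Pr[\text{neither is hit}]$. After conditioning, each term is zero or a known power of $1-p$. Finally, complete the ordering to $Q$ by Fact 1. $\square$

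Fix $\delta=2^{-13}$. An interval $W$ is *dense* if it contains at least $\delta|W|^2$ incomparable pairs.

**Lemma 4** *A dense interval $W$ of length $\ell$ has a linear extension with at least $2^{-22}\delta^4\ell^2/\Lambda$ inversions.*

**Proof:** Since $W$ is not a chain, some two consecutive elements of $W$ are incomparable. Swapping them gives one inversion, which suffices if $\delta\ell<4$. Otherwise put
$$b=\lfloor\delta\ell/4\rfloor\ge\delta\ell/8,\qquad q=\lceil\delta b/16\rceil\ge2^{-7}\delta^2\ell,\qquad t=q/(8\Lambda).$$
It is enough to find $q^2/(256\Lambda)$ inversions.

Cut $W$ into consecutive blocks of size $b$, the last possibly shorter. There are at most $2\ell/b$ blocks. Call $x$ *down-poor* if at most $t$ elements $x'$ of its block satisfy $x'\preceq x$. Call it *up-poor* if at most $t$ satisfy $x\preceq x'$. If some block contains $q$ down-poor elements, apply Lemma 3 to them and use Fact 1. If some block contains $q$ up-poor elements, do the same in the dual.

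In the remaining case, each block has at most $2(q-1)<\delta b/8$ poor elements. So $W$ has fewer than $\delta\ell/4$ poor elements, and these belong to fewer than $\delta\ell^2/4$ pairs. At most $2b\ell\le\delta\ell^2/2$ pairs lie in one block or in neighboring blocks. As $W$ is dense, there is an incomparable pair $x<y$ such that neither element is poor and a full block $M$ lies strictly between their blocks.

No $z\in M$ satisfies both $x\prec z$ and $z\prec y$. By duality, we may assume that $Z=\{z\in M: x\not\prec z\}$ has at least $b/2$ elements. Let $A$ be the set of elements $a\succeq x$ in the block of $x$, so that $|A|>t$. For $a\in A$ and $z\in Z$ we have $a<z$, and $a\prec z$ would imply $x\prec z$. Thus every element of $A$ is incomparable with every element of $Z$.

Ranking $Z$ above $A$, each in the order of $\mu$, gives a linear extension of $A\cup Z$. It has more than $tb/2\ge q^2/(16\Lambda)$ inversions, because $b\ge q$. Complete it to $W$ by Fact 1. $\square$

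Call an incomparable pair *thin* if no dense interval contains it. When thin pairs predominate, one sort is enough and no logarithm is lost.

**Lemma 5** *If at least $N/2$ incomparable pairs are thin, then some linear extension has at least $N/64$ inversions.*

**Proof:** Let $x<y$ be a thin pair. Every element between $x$ and $y$ is incomparable with at least one of them. Call the pair *forward* if $x$ is incomparable with at least $(y-x)/2$ elements of $(x,y]$. A thin pair that is not forward is forward in the dual. We may therefore assume that at least $N/4$ thin pairs are forward.

Let $R(x)$ be the largest value of $y-x$ over forward thin pairs $x<y$, or 0 if there is none. Let $d(x)$ be the number of elements $y>x$ incomparable with $x$. Then
$$\sum_xR(x)\ge N/4,\qquad \sum_xd(x)=N,\qquad d(x)\ge R(x)/2.$$
If $R(x)>0$ then $R(x)\ge4$, since a shorter interval containing an incomparable pair is dense.

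The key $x+d(x)=n-|\{z:x\prec z\}|$ increases strictly along $\prec$. Sorting by increasing key therefore gives a linear extension $\sigma$.

Consider $x$ with $R(x)>0$. At least $R(x)/8$ elements $z$ satisfy $x<z\le x+R(x)/4$. If $\sigma$ does not invert such a pair, then $z+d(z)\ge x+R(x)/2$, and so $d(z)\ge R(x)/4$. It follows that
$$\operatorname{inv}(\sigma)\ge N/32-|\mathcal B|,\qquad\text{where}\quad \mathcal B=\{(x,z):0<z-x\le R(x)/4\le d(z)\}.$$

To bound $|\mathcal B|$, fix $z$ and a power of two $L\ge4$. Let $X$ be the set of $x$ with $(x,z)\in\mathcal B$ and $L\le R(x)<2L$, and suppose $X\neq\emptyset$. Let $I$ be the set of alternatives strictly between $z-L/2$ and $z+2L$. This interval has at most $5L/2$ elements, and it contains $[x,x+R(x)]$ for every $x\in X$. It contains a thin pair, so it is not dense.

On the other hand, each $x\in X$ is the smaller element of at least $L/2$ incomparable pairs in $I$. Hence $|X|L/2<\delta(5L/2)^2$, that is, $|X|<12.5\,\delta L$.

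Only powers $L\le4d(z)$ occur, and their sum is at most $8d(z)$. Summing over $L$ and $z$ gives $|\mathcal B|\le100\,\delta N\le N/64$. $\square$

**Theorem 6** *Let $\prec$ be any partial order of width $w$ with $N$ incomparable pairs, and let $\mu$ be a linear extension of it. A linear extension that differs from $\mu$ on at least $cN/\log 2w$ pairs can be found in deterministic polynomial time, where $c=2^{-79}$.*

**Proof:** List the dense intervals. If at least half of the incomparable pairs are thin, use Lemma 5.

Otherwise, scan the dense intervals by decreasing length, keeping each one that is disjoint from those already kept. Let $W_1,\dots,W_r$ be the kept intervals. Every dense interval meets some $W_i$ that is at least as long. It therefore lies within $W_i$ enlarged by $|W_i|$ positions on each side. These enlargements cover at least $N/2$ pairs, so $\sum_i(3|W_i|)^2/2\ge N/2$.

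Apply Lemma 4 to each $W_i$ and combine the results by Fact 2. The number of inversions is at least
$$\frac{2^{-22}\delta^4}{\Lambda}\sum_i|W_i|^2\ge\frac{2^{-74}N}{9\Lambda}\ge\frac{2^{-79}N}{\log 2w},$$
since $\Lambda\le2\log 2w$. $\square$

**Theorem 7** *Given partial lists $\tau_1,\dots,\tau_k$ and any ordering $\mu$, one can find in deterministic time $O(kn^2)+n^{O(1)}$ an ordering $\pi$ with the following properties.*

*(i) It is consistent with $\mu$ and locally Kemeny optimal, and so satisfies the extended Condorcet criterion.*

*(ii) Its value $SK(\pi)$ is at most that of the local Kemenization of $\mu$.*

*(iii) With $c$ as in Theorem 6,*
$$SK(\pi)\le SK(\mu)-\frac{cN}{\log 2w}.$$
*In particular, its gain is at least $c/(k\log 2w)$ times the gain of every ordering consistent with $\mu$.*

**Proof:** Compute the margins and the order $\prec$, and let $\sigma$ be the linear extension given by Theorem 6. By Lemma 2, $\sigma$ is consistent with $\mu$ and has gain at least $cN/\log2w$.

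Let $\pi_1$ be the local Kemenization of $\sigma$. It is locally optimal, and $SK(\pi_1)\le SK(\sigma)$. Suppose that $x<y$ and that $\pi_1$ ranks $y$ above $x$. If $\sigma$ does so too, then $m(y,x)>0$ because $\sigma$ is consistent with $\mu$. If not, then $m(y,x)>0$ because $\pi_1$ is consistent with $\sigma$. So $\pi_1$ is consistent with $\mu$.

Let $\pi$ be the better of $\pi_1$ and the local Kemenization of $\mu$. Properties (i)–(iii) follow, and the last assertion holds because no consistent ordering gains more than $kN$. $\square$

**Summary: Repairing an Aggregation.** The procedure of [6] needs one extra step.

> Move from $\mu$ to a distant consistent ordering, using Theorem 6. Locally Kemenize both orderings, and keep the better result.

## 3 The Logarithm Is Necessary

Theorem 7(iii) cannot be improved by more than a constant factor, however much computation is allowed. We use a layered expander order of the kind found in Fox [8] and Brightwell and Keller [3], and realize it with a bounded number of lists.

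**Theorem 8** *There is a constant $k_0$ such that, for infinitely many $n$, some $k_0$ full lists and some ordering $\mu$ have $N\ge n^2/8$, while every consistent ordering has gain $O(N/\log n)$.*

**Proof:** There are constants $\Delta$ and $\gamma>0$, and arbitrarily large graphs $H$ of maximum degree $\Delta$, with the following property [10]. If $H$ has $s$ vertices and $|S|\le s/2$, then the closed neighborhood $\Gamma(S)$ has at least $(1+\gamma)|S|$ vertices.

Let $h=\lfloor\log_{\Delta+1}(s/2)\rfloor$, with $s$ large enough that $h\ge2$. The alternatives are the pairs $(i,v)$ with $1\le i\le h$ and $v\in V(H)$, and $\mu$ lists them layer by layer. Thus $n=hs$ and $h=\Theta(\log n)$. Draw an arc from $(i,u)$ to $(i+1,v)$ whenever $v\in\Gamma(\{u\})$.

Each alternative meets at most $2\Delta+2$ arcs, so the arcs split greedily into $4\Delta+3$ matchings. For a matching with arcs $x_j\to y_j$, let $Z$ list the unmatched alternatives, and let $Z^R$ be its reverse. Take the two lists
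$$x_1y_1\cdots x_ry_r\,Z\qquad\text{and}\qquad Z^R\,x_ry_r\cdots x_1y_1.$$
They add 2 to each $m(x_j,y_j)$ and cancel on all other pairs. Add one more list, the reverse of $\mu$, for a total of $k_0=8\Delta+7$. For $x<y$, the margin $m(y,x)$ is now $-1$ if $x\to y$ is an arc and $+1$ otherwise. So the arcs generate $\prec$, and the gain of a consistent ordering equals its number of inversions.

An alternative has at most $(\Delta+1)^h\le s/2$ successors in each later layer. Therefore $N\ge\binom h2s^2/2\ge n^2/8$.

Now let $\sigma$ be a linear extension and let $D$ consist of its top $p$ elements. Let $D_i\subseteq V(H)$ be the part of $D$ in layer $i$, and let $E_i=V(H)\setminus D_i$. Then $D_i\supseteq\Gamma(D_{i+1})$ and $E_{i+1}\supseteq\Gamma(E_i)$. The layers with $|D_i|>s/2$ form an initial segment, say the first $j$. The sizes $|D_{j+1}|,|D_{j+2}|,\dots$ start at no more than $s/2$ and shrink by a factor of at least $1+\gamma$ at each step. So do $|E_j|,|E_{j-1}|,\dots$.

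Hence $D$ differs from the union of the first $j$ layers in $O(s)$ elements. It follows that $|p-js|=O(s)$, and that $D$ differs from $\{1,\dots,p\}$ in $O(s)$ elements. The sum of these last differences over all $p$ is the footrule distance between $\sigma$ and $\mu$, which is at least $\operatorname{inv}(\sigma)$ [5]. Thus
$$\operatorname{inv}(\sigma)=O(sn)=O(n^2/h)=O(N/\log n).\qquad\square$$

## 4 Computing the Local Kemenization

When local optimality on every prefix is wanted, the only possible improvement is in speed. The introduction of [6] announces time $O(kn\log n)$. Its Section 2 proves that bound without the consistency requirement, and gives $O(kn^2)$ for the local Kemenization itself. We show that a near-linear bound does hold for fixed $k$, using range trees [1], and that it is unlikely to hold in general.

**Theorem 9** *The local Kemenization of $\mu$ with respect to $k$ partial lists can be computed deterministically in time $O\big(kn(\log n+2)^{k+1}\big)$.*

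**Proof:** For each list $\tau_i$, build a binary tree whose leaves are the alternatives. One side of the root is a balanced tree on the alternatives in $\tau_i$, in their listed order. The other side is a balanced tree on the rest. The depth is at most $H=\lceil\log n\rceil+1$.

A *cell* is a tuple of non-root nodes, one from each tree. It contains the alternatives that lie under all $k$ of its nodes. Each alternative belongs to at most $H^k$ cells.

Fix $x$. In tree $i$, the subtrees hanging off the path to $x$ partition the other alternatives. In $\tau_i$, each such subtree is entirely above $x$, entirely below $x$, or not compared with $x$. Choosing one such subtree from each tree in all possible ways gives at most $H^k$ cells. They partition the alternatives other than $x$, and $m(x,\cdot)$ has a known constant value on each.

Now run the insertion procedure. Keep the current ordering in a balanced tree with subtree sizes, so that insertions and comparisons of position take $O(\log n)$ time. Keep also a dictionary that records the lowest inserted member of each cell that has one. A trie with $k$ levels supports each access in $O(k\log n)$ time.

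To insert $x$, inspect the cells of its partition on which $m(x,\cdot)\le0$, and place $x$ just below the lowest recorded member, or at the top if there is none. Then update the cells containing $x$. The other records remain valid, since inserted alternatives never change their relative order. Each insertion takes $O(kH^k\log n)$ time. $\square$

The *Orthogonal Vectors* problem asks, for sets $A,B\subseteq\{0,1\}^d$ of size $n$, whether some $a\in A$ and $b\in B$ have $\langle a,b\rangle=0$. The Orthogonal Vectors conjecture says that for no $\gamma>0$ can this be decided in time $n^{2-\gamma}d^{O(1)}$. It follows from the Strong Exponential Time Hypothesis [16].

**Theorem 10** *Assume the Orthogonal Vectors conjecture, and let $\gamma>0$. No algorithm running in time $n^{2-\gamma}k^{O(1)}$ always finds an ordering that is consistent with $\mu$ and satisfies the extended Condorcet criterion. This holds even for full lists.*

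**Proof:** Take one alternative for each member of $A$ and one for each member of $B$, and let $\mu$ rank $A$ above $B$. For each coordinate $j$, let $A_j$ and $B_j$ list the members with a 1 in that coordinate, and let $Z_j$ list the rest. Use the lists $B_jA_jZ_j$ and $Z_j^RB_jA_j$. Then $k=2d$, and $m(b,a)=2\langle a,b\rangle$ for all $a\in A$ and $b\in B$.

If there is no orthogonal pair, the extended Condorcet criterion puts all of $B$ above all of $A$. If $a$ and $b$ are orthogonal, consistency keeps $a$ above $b$. The output therefore decides the instance. $\square$

## 5 Conclusions and open questions

Consistency with an initial aggregation always leaves room for a gain of order $N/\log n$. This much can be found in polynomial time, together with local Kemeny optimality, and in general no more is available.

Several questions remain. Theorem 8 concerns the comparison with $N$, and does not exclude a constant-factor approximation of the best consistent gain for fixed $k$. Does one exist? Can the ordering of Theorem 7 be found in near-linear time for fixed $k$? Is the logarithm needed for three full lists? Finally, we have not optimized $c$, and its true value would decide whether the guarantee matters on inputs of practical size.

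## A Complexity of Maximum Gain

The approximation factor in Theorem 7 depends on $k$. Some such dependence appears to be unavoidable. Manurangsi [13] proved that, under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the maximum number of edges in a biclique of an $n$-vertex bipartite graph cannot be approximated in polynomial time within $n^{1-\varepsilon}$, for any $\varepsilon>0$.

**Theorem 11** *Under the same two hypotheses, for every $\varepsilon>0$, no polynomial-time algorithm always finds a consistent ordering with gain within a factor $n^{1-\varepsilon}$ of the best, when the number of partial lists is unrestricted.*

**Proof:** Take a bipartite graph with sides $A$ and $B$ and $n$ vertices, whose largest biclique has $\beta\ge1$ edges. Let $\mu$ rank $A$ above $B$. Use one list that reverses $A$, one that reverses $B$, and $n^4$ copies of the list $(b,a)$ for each edge $ab$.

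An ordering is consistent exactly when all its inversions between $A$ and $B$ are edges. If it has $e$ such inversions, its gain is between $n^4e$ and $n^4e+n^2/2$. A biclique $A'\times B'$ gives the consistent ordering $A\setminus A',\,B',\,A',\,B\setminus B'$, so the best gain is at least $n^4\beta$. An approximation within a factor $\alpha\le n$ therefore has $e\ge\beta/(2\alpha)$.

In that ordering, let $a_i$ be the number of elements of $A$ below the $i$th highest element of $B$. These elements form a biclique with the top $i$ elements of $B$, and it has $ia_i$ edges. Since
$$e=\sum_ia_i\le(1+\ln n)\max_i\,ia_i,$$
we obtain an $O(\alpha\log n)$-approximation of $\beta$. For $\alpha=n^{1-\varepsilon}$ this contradicts [13]. $\square$

## B Reversing Pairs in Other Settings

**Linear extension diameter.** Felsner and Reuter [7] introduced the largest $K$-distance between two linear extensions of a partial order. Brightwell and Massow [4] proved that it is NP-hard to compute. Brightwell and Keller [3] called its ratio to the number of incomparable pairs the *reversal ratio*, and gave orders with ratio $O(1/\log n)$. Theorem 6 shows that every order other than a chain has reversal ratio $\Omega(1/\log w)$, and hence $\Omega(1/\log n)$. Their construction is therefore optimal up to a constant factor.

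**Bipartite analogues of Dilworth's theorem.** Fox [8] showed that every large partial order contains two sets of size $\Omega(n/\log n)$ that are either completely comparable or completely incomparable to each other. Fox, Pach and Tóth [9] obtained completely incomparable sets of this size whenever a constant fraction of the pairs is incomparable. Reversing one such pair of sets yields $\Omega(n^2/\log^2n)$ inversions. Lemmas 3 and 4 are counting counterparts of these results that lose only one logarithm, and Lemma 5 removes the density assumption.

**Techniques.** Sampling at a rate inversely proportional to the size of a neighborhood, as in Lemma 3, is the device of Bourgain's embedding [2]. The division into dense intervals and sparse long moves is in the spirit of the analysis of Kenyon-Mathieu and Schudy [11], which has no precedence constraints.
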